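\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{No bad local minima: A short proof using hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the training error guarantees of Soudry and Carmon for Multilayer Neural Networks (MNNs) with leaky rectified units and dropout-like noise. With one hidden layer and at least as many first-layer weights as samples, every differentiable local minimum has zero loss, for almost every input and noise. We derive this from the fact that hyperplanes have measure zero. We then show that the guarantee for deeper networks follows from the one for a single hidden layer by rescaling coordinates. The proof uses no determinants, no zero sets of polynomials, and no explicit full-rank example.
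\end{abstract}

\section{Introduction}

The training loss of a Multilayer Neural Network (MNN) is not convex, yet local search often drives it to zero. One possible explanation is that, once there are enough weights, the local minima that training finds are global.

Soudry and Carmon \cite{SC} proved a result of this kind for $N$ samples and layer widths $d_0,\dots,d_L$, when the activations are multiplied by noise. With one hidden layer and $N\le d_0d_1$, every differentiable local minimum (DLM) has zero loss, for almost every input and noise. With more layers and $N\le d_{L-2}d_{L-1}$, the same holds for the last two weight layers, for almost every fixed value of the other weights.

In this work we give a simpler proof of both statements, with unchanged hypotheses (Theorems \ref{thm:one} and \ref{thm:deep}, which are Theorems 4 and 5 of \cite{SC}). For one hidden layer, the errors at a DLM are the coefficients of a linear relation among $N$ rank-one matrices (Lemma \ref{lem:relation}). These matrices are independent, because each one misses a hyperplane containing its predecessors (Lemma \ref{lem:indep}). Hence the errors vanish.

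The main saving concerns depth. The output of a hidden layer is its noise matrix, with each entry multiplied by a number that is non-zero almost everywhere. So ``for almost every noise'' in one layer already means ``for almost every dataset'' in the next. The deep theorem therefore needs no rank computation of its own.

\section{Related work}

The proof in \cite{SC} writes the stationarity condition as $Ge=0$, where $e$ is the error vector and $G$ is a Khatri--Rao product. It then shows that $G$ has full column rank for every activation pattern. For one hidden layer it quotes the generic rank of such products \cite[Lemma 13]{AMR}. The standard proof of that fact regards a minor as a polynomial, exhibits a point where it is non-zero, and uses that the zero set of a non-zero polynomial is null; see \cite{JST} and \cite[Lemma 6]{GRP}. For deep networks, \cite{SC} runs this argument on the whole network, constructing inputs, weights and noise for all the layers. We know of no other proof of the deep theorem. From \cite{SC} we keep the plan of deducing $e=0$ from linear independence, and the finite union over slopes, which we need in one layer only.

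Later works remove the noise, and obtain guarantees for most activation regions instead of all DLMs \cite{SH,KMTM}. In particular, \cite[Lemma 2]{SH} gives the noiseless form of our Lemma \ref{lem:relation} at minima where no pre-activation is zero.

Two other ideas used below are known. Proving that random vectors are independent by comparing one of them with the span of others is a standard device. It is used for quantitative bounds on Khatri--Rao products in \cite{BCMV}, and a related induction is used for interpolation at random points in \cite{DSV}. Lemma \ref{lem:indep} is an elementary instance. Moving a neuron whose output weight is zero, in order to obtain more optimality conditions, is also standard; see, \emph{e.g.}, \cite{LSLS}. Our contribution is the reduction of the deep case to the shallow one, together with a treatment of the shallow case by hyperplanes alone.

\section{Preliminaries}

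\paragraph{Model.}
The model is that of \cite{SC}. The inputs are $X=[x_1,\dots,x_N]\in\R^{d_0\times N}$ and the targets are $y\in\R^N$. The weights are $W_l\in\R^{d_l\times d_{l-1}}$ for $1\le l\le L$, with $d_L=1$. Hidden layer $l$ has a noise matrix $\E_l\in\R^{d_l\times N}$, which stays fixed during training. Starting from $V_0=X$, the pre-activations and outputs of the hidden layers are
\begin{equation}
U_l=W_lV_{l-1},\qquad V_l=\E_l\odot\sigma(U_l)\qquad(1\le l\le L-1),
\end{equation}
where $\odot$ is the entrywise product.

\paragraph{Activations.}
The function $\sigma$ acts entrywise, with $\sigma(u)=u$ for $u\ge0$ and $\sigma(u)=su$ for $u<0$. The slope $s\neq0$ is fixed, so $\sigma$ vanishes only at $0$.

\paragraph{Measure-theoretic terminology.}
``Null'' and ``almost every'' (a.e.) refer to Lebesgue measure on the entries of the listed variables. Hyperplanes are null. Finite unions of null sets are null, and multiplying coordinates by non-zero constants preserves null sets. We use Fubini's theorem in the following form: a Borel subset of $\R^a\times\R^b$ is null if and only if its section over a.e.\ point of $\R^a$ is null.

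\paragraph{Loss function.}
The error vector and the loss are
\[
e=(W_LV_{L-1})^\top-y,\qquad \MSE=\frac1{2N}\|e\|^2 .
\]
A DLM is a local minimum of the loss, as a function of the weights being trained, at which this function is differentiable. We allow weights and pre-activations to be zero at a DLM.

\section{Single Hidden Layer}

Let $L=2$. Write $w_i^\top$ for the rows of $W_1$, $c_i$ for the entries of $W_2$, and $\epsilon_n=(\epsilon_{in})_i$ for the columns of $\E_1$, so that
\[
e_n=\sum_{i=1}^{d_1}c_i\,\epsilon_{in}\,\sigma(w_i^\top x_n)-y_n .
\]
To a table of slopes $T=[T_1,\dots,T_N]\in\{1,s\}^{d_1\times N}$ we attach the matrices
\begin{equation}
M_n(T)=(T_n\odot\epsilon_n)\,x_n^\top\in\R^{d_1\times d_0},\qquad n=1,\dots,N .
\end{equation}
We claim that at a DLM, $\sum_ne_nM_n(T)=0$ for some $T$. If no $c_i$ and no pre-activation is zero, this is just the equation $\nabla_{W_1}\MSE=0$, with row $i$ divided by $c_i/N$. The following argument covers every DLM.

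Fix a DLM, with error vector $e$, and a neuron $i$. For $t\in\{1,s\}^N$ put
\[
b_t=\sum_{n=1}^Ne_n\,t_n\,\epsilon_{in}\,x_n\in\R^{d_0}.
\]
Every vector $h$ close enough to $w_i$ is orthogonal to some $b_t$:
\begin{itemize}
\item If $c_i\ne0$, move $w_i$ to $w_i+\tau h$. For small $\tau>0$, each $\sigma(w_i^\top x_n)$ changes by $\tau t_nh^\top x_n$, with $t_n\in\{1,s\}$ independent of $\tau$. The right derivative of the loss at $\tau=0$ is therefore $c_ih^\top b_t/N$. At a DLM it is zero.
\item If $c_i=0$, replace $w_i$ by $h$. This leaves $e$ unchanged, so for $h$ close to $w_i$ we are still at a local minimum. The loss is smooth in $c_i$, so its derivative in $c_i$ vanishes there. That derivative is $\sum_ne_n\epsilon_{in}\sigma(h^\top x_n)/N=h^\top b_t/N$, where $t_n\in\{1,s\}$ satisfies $\sigma(h^\top x_n)=t_nh^\top x_n$.
\end{itemize}
Finitely many hyperplanes cannot cover a ball, so $b_t=0$ for some $t$. Take this $t$ as row $i$ of $T$. Then row $i$ of $\sum_ne_nM_n(T)$ is $b_t^\top=0$. Doing so for each neuron proves the claim, which we record.

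\begin{lem}\label{lem:relation}
At any DLM there is a table $T$ such that $\sum_{n=1}^Ne_nM_n(T)=0$.
\end{lem}

It remains to exclude non-trivial relations. Fewer than $d_0d_1$ matrices always lie in a hyperplane of $\R^{d_1\times d_0}$, and the matrix of a new sample almost never does. This gives the next lemma (Appendix \ref{app:one}).

\begin{lem}\label{lem:indep}
Let $N\le d_0d_1$. For a.e.\ $(X,\E_1)$, the matrices $M_1(T),\dots,M_N(T)$ are linearly independent for every table $T$.
\end{lem}

The exceptional set in Lemma \ref{lem:indep} involves neither the weights nor the targets. Outside it, Lemma \ref{lem:relation} forces $e=0$ at every DLM, and we obtain

\begin{thm}\label{thm:one}
Let $L=2$ and $N\le d_0d_1$. For a.e.\ $(X,\E_1)$ and every $y$, each DLM of the loss has $\MSE=0$, and so is a global minimum.
\end{thm}

\section{Multiple Hidden Layers}

Now let $L\ge3$ and hold $W_1,\dots,W_{L-2}$ fixed. The last two weight layers form a network with one hidden layer, whose noise is $\E_{L-1}$ and whose dataset is
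\[
V_{L-2}=\E_{L-2}\odot\sigma(U_{L-2}).
\]
If $U_{L-2}$ has no zero entry, this dataset is $\E_{L-2}$ in rescaled coordinates. Theorem \ref{thm:one} then applies to it, with the following result (Appendix \ref{app:deep}).

\begin{thm}\label{thm:deep}
Let $L\ge3$ and $N\le d_{L-2}d_{L-1}$. For a.e.
\[
(X,\E_1,\dots,\E_{L-1},W_1,\dots,W_{L-2})
\]
and every $y$, each DLM of the loss with respect to $(W_{L-1},W_L)$ has $\MSE=0$, and so is a global minimum.
\end{thm}

The proof shows that the conclusion holds for a.e.\ $(\E_{L-2},\E_{L-1})$ whenever $U_{L-2}$ has no zero entry. Nothing else about the lower layers matters. They may be noiseless or convolutional, and the inputs may even repeat.

We also recover the perturbation result \cite[Corollary 6]{SC}. By Theorem \ref{thm:deep} and Fubini's theorem, for a.e.\ input and noise the exceptional values of $(W_1,\dots,W_{L-2})$ form a null set. A random vector with a density misses a null set with probability one, which gives

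\begin{cor}
Let $L\ge3$ and $N\le d_{L-2}d_{L-1}$. For a.e.\ $(X,\E_1,\dots,\E_{L-1})$ the following holds. Take any weights, for instance a DLM, add a random perturbation that has a density, and freeze the first $L-2$ layers. With probability one, each DLM with respect to $(W_{L-1},W_L)$ then has $\MSE=0$.
\end{cor}

\section{Discussion}

We have proved both guarantees of \cite{SC} while removing three parts of the original argument. First, the generic rank theorem, with its minors, polynomial zero sets and full-rank example, is replaced by the choice of one normal vector. Second, the separate analysis of deep networks is replaced by a rescaling. With it go the back-propagation formulas, the activation patterns of the lower layers, and the construction through all the layers. Third, we do not absorb the output weights into the preceding layer, a substitution that is not invertible when one of them is zero. Zero output weights and zero pre-activations are both handled directly in the proof of Lemma \ref{lem:relation}.

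The argument also shows that the quadratic loss is inessential. For any differentiable convex function of the $N$ outputs, replace $e/N$ by its gradient with respect to the outputs. The same proof shows that this gradient vanishes at each DLM, which is therefore a global minimum.

As in \cite{SC}, the results do not address non-differentiable minima, networks without any noise, or deep networks in which all layers are trained together.

\appendix
\part*{Appendix}

\section{Single hidden layer: proof of Lemma \ref{lem:indep}}\label{app:one}

\begin{proof}
There are finitely many pairs $(T,n)$. So it suffices to fix one, write $M_m=M_m(T)$, and show that the Borel set on which $M_n\in\mathrm{span}(M_1,\dots,M_{n-1})$ is null.

Fix $(x_m,\epsilon_m)$ for all $m\ne n$. Since $n-1<d_0d_1$, some matrix $H\ne0$ is orthogonal to $M_1,\dots,M_{n-1}$ in the entrywise inner product. On the other hand,
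\[
\langle H,M_n\rangle=\epsilon_n^\top(T_n\odot Hx_n).
\]
For $x_n$ outside a hyperplane we have $Hx_n\ne0$, and hence $T_n\odot Hx_n\neq0$ because $s\ne0$. For each such $x_n$ and for $\epsilon_n$ outside a hyperplane, $\langle H,M_n\rangle\ne0$, so $M_n$ is not in the span. Fubini's theorem finishes the proof.
\end{proof}

\section{Multiple hidden layers: proof of Theorem \ref{thm:deep}}\label{app:deep}

\begin{proof}
Almost everywhere, $U_{L-2}$ has no zero entry. Indeed, $V_0=X$ and the noise matrices have none, a.e. Suppose $V_{l-1}$ has none. If the rows of $W_l$ avoid the $N$ hyperplanes orthogonal to its columns, then $U_l$ has none, and neither does $V_l$. The claim follows by induction on $l$ and Fubini's theorem.

Let $Z$ be a Borel null set containing the exceptional pairs of Theorem \ref{thm:one} for the widths $d_{L-2},d_{L-1}$. By that theorem, applied to the last two weight layers, it suffices to show that $(V_{L-2},\E_{L-1})\notin Z$ a.e. This is a Borel condition, since $V_{L-2}$ is continuous in all the variables.

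Fix all the variables except $\E_{L-2}$ and $\E_{L-1}$. This determines $U_{L-2}$, which we may assume has no zero entry. The map
\[
(\E_{L-2},\E_{L-1})\longmapsto\bigl(\E_{L-2}\odot\sigma(U_{L-2}),\,\E_{L-1}\bigr)=(V_{L-2},\E_{L-1})
\]
multiplies each coordinate by a non-zero constant, so the preimage of $Z$ is null. Fubini's theorem finishes the proof.
\end{proof}

\end{document}
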